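\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\fro}{\mathsf{F}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\qf}{qf}

\title{\textbf{A Short Proof of Simultaneous Asymmetric Tensor Recovery\\
via Off-Diagonal Errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal tensor decomposition underlies many spectral learning methods.
Huang, Li and You proposed Slicing Initialized Alternating Subspace Iteration
(s-ASI), whose guarantee is that the top $r$ components of a noisy asymmetric
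tensor are found, in order and to accuracy $\epsilon$, within
$O(\log\log\frac1\epsilon)$ tensor iterations. We give a short, self-contained
proof for the same algorithm and the same noise level. It follows one number,
the largest length of a row or column in the off-diagonal part of an iterate.
A tensor update squares this number, up to a constant factor and a noise term.
One elementary lemma on QR factorization serves both phases of the algorithm,
and noise needs no separate analysis. We also make the length of the
initialization explicit. It involves all of the first $r$ spectral gaps and the
logarithm of the dimension. The original $O(\cdot)$ notation does not display
these dependences, and we show that the theorem is false without them.
\end{abstract}

\section{Introduction}

In the method of moments, the parameters of a latent variable model are read
off from the components of a tensor. After whitening, this tensor has the form
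$\T=\sum_{i=1}^R\lambda_i\,a_i\otimes b_i\otimes c_i$ with orthonormal vectors
in each mode, and finitely many samples give only an approximation
$\hT=\T+\Phi$. The s-ASI algorithm of Huang, Li and You~\cite{HLY} estimates
the $r$ heaviest components from $\hT$. It runs matrix subspace iteration in
each mode, and then alternates tensor updates with QR factorizations.

\paragraph{Simultaneous Recovery}
The analysis in~\cite{HLY} follows principal angles between subspaces. A tensor
update, however, multiplies the $j$th column in one mode by the $j$th column in
another, so it depends on the bases and not just on their spans. We measure the
error of the bases directly.

\paragraph{Asymmetric Tensors}
Write each mode in the basis formed by its true components. The noiseless
update is then an entrywise product of two iterates, followed by a scaling of
the rows. An entrywise product multiplies diagonal parts together and
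off-diagonal parts together, with no cross terms. This gives the quadratic
rate, and it makes no use of symmetry.

\subsection{Summary of Contribution}

\paragraph{Contribution to the Tensor Iteration}
The whole phase reduces to the scalar recursion $s\mapsto 2s^2+2\nu$, where
$\nu=\sqrt r\,\|\Phi\|_\op/\lambda_r$. It is valid for $s\le1/4$, whatever the
dimension, rank, gaps or condition number.

\paragraph{Contribution to the Initialization}
The initialization is \emph{exact} subspace iteration for the singular vectors
of an unfolding of $\hT$. We compare those vectors with the true components
once, so no perturbation is carried through the iterations. As a result, success
is almost sure even in the presence of noise, provided this phase runs long
enough.

\begin{theorem}[Informal Convergence Guarantee]
Under the noise condition of~\cite{HLY}, and after an initialization whose
length does not depend on $\epsilon$, s-ASI needs only
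$\lceil\log_2\log_2\frac1\epsilon\rceil$ tensor iterations to recover
$a_i,b_i,c_i$ for all $i\le r$, up to sign and within distance $\epsilon$, with
high probability.
\end{theorem}

This is the main theorem of~\cite{HLY} (Theorems~1.1 and~7.2 there). The precise
form is Theorem~\ref{thm:main}, and Section~\ref{sec:length} explains how the
original count of initialization steps has to be read. Table~\ref{tab} compares
the two arguments. The proof occupies Appendices~\ref{app:asi}--\ref{app:main}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Task} & \textbf{In \cite{HLY}} & \textbf{Here}\\
\midrule
Matrix iteration, column errors & Lemmas C.4 and C.5 & Lemma~\ref{lem:qr}\\
Quadratic rate & three coupled recurrences (C.2) & inequality~\eqref{eq:step}\\
Noise in the tensor phase & a second convergence proof (E.3, E.5) & the same inequality\\
Noise in the initialization & tracked at every step (E.1, E.4) & identity~\eqref{eq:svd}\\
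\bottomrule
\end{tabular}
\caption{What replaces each part of the original analysis.}\label{tab}
\end{table}

\section{Related Work}

\paragraph{Rank-1 methods}
Quadratic convergence of the tensor power method is proved in~\cite{AGHKT}, and
alternating rank-1 updates are analyzed in~\cite{AGJ}. Auddy and Yuan~\cite{AY}
treat noisy orthogonal tensors by power iteration and deflation. These analyses
do not have to control a QR factorization at every step.

\paragraph{Rank-$r$ methods}
Sharan and Valiant~\cite{SV} analyze orthogonalized alternating least squares
(ALS) one component after another, with an iteration count that grows with the
rank. Wang and Lu~\cite{WL} study simultaneous power iteration for symmetric
tensors, and the noisy analysis of~\cite{HLY} is modelled on theirs.

The only earlier argument for s-ASI that we know is the one in~\cite{HLY}, and
two of its steps cannot be reused. The proof of Lemma~C.2 uses
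$\sigma_{\min}(Y*Z)\ge\sigma_{\min}(Y)\sigma_{\min}(Z)$ for the entrywise
product $*$, and Lemma~C.4 deduces closeness of columns from closeness of their
span. The $2\times2$ identity and the matrix obtained by swapping its columns
refute both.

Closest to our method is the work of Hu, Iwen, Needell and Wang~\cite{HINW}, who
measure errors by columns and also split an entrywise product into diagonal and
off-diagonal parts. Their local theorem concerns standard ALS for all $R$
components of an exact tensor, and for three modes it asks for an initial error
of order $\lambda_R/(\lambda_1\sqrt R)$. In our setting, controlling rows as
well as columns avoids the factor $\sqrt R$, and the order imposed by QR avoids
the ratio $\lambda_1/\lambda_R$.

\paragraph{Matrix-based methods}
Our matrix tools are classical in substance, and we prove the forms we need.
Nested spans and their description as graphs are standard for subspace
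iteration~\cite{GVL,Sai}; see~\cite{Zhao} for a recent entrywise analysis.
Locating a column between two consecutive spans also appears in the second half
of the proof of~\cite[Lemma~C.4]{HLY}. Inequality~\eqref{eq:schur} is the
row--column bound for Hadamard products~\cite[Section~5.5]{HJ}, and
identity~\eqref{eq:svd} is the usual route to Wedin's theorem~\cite{Wedin}. Such
perturbation bounds are applied to unfoldings in, for example,~\cite{AY}.

\section{Tensor \& QR Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\fro$ for
the Frobenius norm, and $M_{[r]}$ for the first $r$ columns of $M$. Subvectors
are denoted by $q_{<p}$, $q_{\ge p}$ and so on. The one perturbation result we
quote is Weyl's inequality for singular values,
$|\sigma_j(M+E)-\sigma_j(M)|\le\|E\|$; see~\cite{HJ}.

\paragraph{Tensor operations}
A tensor $\Phi\in\R^{d\times d\times d}$ is a trilinear form, and $\|\Phi\|_\op$
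is the maximum of $|\Phi(x,y,z)|$ over unit vectors. An argument $I$ leaves a
mode free, so $\|\Phi(I,y,z)\|\le\|\Phi\|_\op$ for unit $y,z$. The mode-$n$
unfolding is $\Phi_{(n)}\in\R^{d\times d^2}$. With $\odot$ the columnwise
Kronecker product, column $j$ of $\Phi_{(1)}(Z\odot Y)$ is $\Phi(I,y_j,z_j)$.

\paragraph{Basis similarity}
\begin{definition}[Off-Diagonal Error]
For $M\in\R^{d\times r}$ with $r\le d$, let $M^\circ$ be $M$ with the entries
$M_{11},\dots,M_{rr}$ set to zero. Define $\off(M)$ to be the largest Euclidean
length of a row or column of $M^\circ$.
\end{definition}
This is a seminorm, and $\off(M)\le\|M\|_\fro$. If $Q$ has orthonormal columns,
then $Q_{jj}^2\ge1-\off(Q)^2$.

\paragraph{QR factorization}
Let $\qf(W)\in\R^{d\times r}$ be the orthonormal factor in a thin QR
factorization of $W$, with any choice of signs. For $p\le r$, cut the first $p$
columns of $W$ into a $p\times p$ top block $W_p$ and a bottom block $W_p'$.
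When $W_p$ is invertible, put
\[
L_p(W)=W_p'W_p^{-1}.
\]
Empty matrices have norm zero.

\begin{lemma}[QR Lemma]\label{lem:qr}
If $W_p$ is invertible and $\|L_p(W)\|\le t$ for every $p\le r$, then
$\off(\qf(W))\le\sqrt2\,t$.
\end{lemma}
The proof is in Appendix~\ref{app:qr}.

\section{Asymmetric Tensor Model}

We observe
\[
\hT=\sum_{i=1}^R\lambda_i\,a_i\otimes b_i\otimes c_i+\Phi\in\R^{d\times d\times d},
\qquad \lambda_1>\dots>\lambda_R>0,
\]
where each of the families $(a_i)$, $(b_i)$, $(c_i)$ is orthonormal and $\Phi$
is fixed. Set $\lambda_i=0$ for $i>R$ and
$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. For a target rank
$r\le R$, put
\[
\eta=\|\Phi\|_\op,\qquad
\Delta=\min_{p\le r}(\lambda_p-\lambda_{p+1}),\qquad
\nu=\frac{\sqrt r\,\eta}{\lambda_r},\qquad
\rho=\max_{p\le r}\frac{\lambda_{p+1}+\sqrt d\,\eta}{\lambda_p-\sqrt d\,\eta}.
\]

\section{Simultaneous Decomposition by s-ASI}

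Given $\hT$, $r$ and iteration counts $J\ge1$ and $K\ge0$, the algorithm
of~\cite{HLY} proceeds as follows. It does not need to know $R$.

\begin{enumerate}
\item \textbf{Slice-based initialization.} For each mode $n$, independently draw
a Haar distributed $Q\in\R^{d\times r}$ with orthonormal columns, and repeat
$Q\leftarrow\qf(\hT_{(n)}\hT_{(n)}^\top Q)$ a total of $J$ times. Call the three
results $X,Y,Z$.
\item \textbf{Alternating subspace iteration (ASI).} Perform $K$ sweeps of
\[
X\leftarrow\qf\big(\hT_{(1)}(Z\odot Y)\big),\qquad
Y\leftarrow\qf\big(\hT_{(2)}(Z\odot X)\big),\qquad
Z\leftarrow\qf\big(\hT_{(3)}(Y\odot X)\big).
\]
\item \textbf{Output.} Return the columns $a_i^*,b_i^*,c_i^*$ of $X,Y,Z$ and the
weights $\lambda_i^*=\hT(a_i^*,b_i^*,c_i^*)$.
\end{enumerate}

The matrices in step~1 are the slice sums of~\cite{HLY}; for instance,
$\hT_{(1)}\hT_{(1)}^\top=\sum_k\hT(I,I,e_k)\hT(I,I,e_k)^\top$. We use them for
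symmetric input as well (see Remark~\ref{rem:sym}).

An orthogonal change of basis in each mode commutes with all three steps and
preserves both $\eta$ and Haar measure. \emph{From now on we therefore assume
$a_i=b_i=c_i=e_i$.} The three modes then play identical roles, and
\begin{equation}\label{eq:update}
\hT_{(1)}(Z\odot Y)=\Lambda(Y*Z)+\Phi_{(1)}(Z\odot Y).
\end{equation}

\subsection{ASI under the Alignment Condition}

\begin{definition}[Alignment Condition]
Matrices $X,Y,Z\in\R^{d\times r}$ with orthonormal columns are aligned if
$\off(X)$, $\off(Y)$ and $\off(Z)$ are at most $1/8$.
\end{definition}

\begin{theorem}[Conditional Simultaneous Convergence]\label{thm:asi}
Suppose that $\nu\le1/16$ and that ASI starts from aligned matrices. After $k$
sweeps, each of $\off(X)$, $\off(Y)$, $\off(Z)$ is at most
\[
s_k=\max\big\{\tfrac14\,2^{-2^k},\ 4\nu\big\}.
\]
\end{theorem}
The noiseless case is $\nu=0$. The proof is in Appendix~\ref{app:step}.

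\subsection{Alignment from Slice-Based Initialization}

\begin{theorem}[Initialization Guarantee]\label{thm:init}
Suppose that $\sqrt d\,\eta\le\Delta/16$. There is an almost surely finite
$\kappa\ge1$, determined by $\hT$ and the three random starts, such that step~1
returns aligned matrices whenever $\rho^{2J}\kappa\le1$. For every
$\delta\in(0,1)$, we have $\kappa\le10d^5/\delta$ with probability greater than
$1-\delta$.
\end{theorem}
The proof is in Appendix~\ref{app:init}.

\section{The Robust Convergence Result}

We use the hypothesis of~\cite[Definition~7.1]{HLY}, with its constants. There
$\delta_0$ is a small constant, and we take $0<\delta_0\le1/8$. For larger
$\delta_0$ a success probability of $1-O(\delta_0)$ asserts nothing.

\begin{definition}[$\delta_0$-Bounded Noise]\label{def:noise}
The noise is $\delta_0$-bounded at accuracy $\epsilon$ if, for all $p\le R$,
\[
\eta\le\min\left\{
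\frac{\sqrt2}{8}\,\frac{(\lambda_p-\lambda_{p+1})\epsilon}{\sqrt p},\quad
\delta_0\frac{\lambda_p^2-\lambda_{p+1}^2}{8\|\lambda\|},\quad
\delta_0\frac{\lambda_p-\lambda_{p+1}}{2\sqrt d}\right\}.
\]
\end{definition}

Let $\gamma=\min_{p\le r}\log(\lambda_p/\lambda_{p+1})$. If $r=R$, the undefined
term $p=R$ is read as $\log225$.

\begin{theorem}[s-ASI Convergence Guarantee]\label{thm:main}
Let $\epsilon,\delta\in(0,1)$ and $1\le r\le R$, and let the noise be
$\delta_0$-bounded at accuracy $\epsilon$. Run s-ASI with
\[
J\ge\frac{\log(10d^5/\delta)}{\gamma},\qquad K\ge\log_2\log_2\frac1\epsilon .
\]
With probability greater than $1-\delta$, up to sign flips of the output columns
and the induced flips of the weights,
\[
\|a_i-a_i^*\|,\ \|b_i-b_i^*\|,\ \|c_i-c_i^*\|\le\epsilon,\qquad
|\lambda_i-\lambda_i^*|\le\lambda_1\epsilon^2+\eta
\qquad\text{for all } i\le r.
\]
Almost surely, the same bounds hold for every $J\ge\gamma^{-1}\log\kappa$, with
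$\kappa$ as in Theorem~\ref{thm:init}.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The choice $\delta=\delta_0$ gives the
success probability in~\cite{HLY}. The last sentence contains their almost sure
guarantee for $\Phi=0$, whose iteration count also depends on the random start.

\begin{remark}[Larger noise]
The proof never uses the middle term of Definition~\ref{def:noise}. More
generally, if $\sqrt d\,\eta\le\Delta/16$ and $\rho^{2J}\kappa\le1$, it bounds
the error of every column by
$\max\{2^{-2^K},\,4\sqrt{2r}\,\eta/\lambda_r\}$; see~\eqref{eq:final}. The final
accuracy thus involves $\lambda_r$ and no gap.
\end{remark}

\begin{remark}[Symmetric input]\label{rem:sym}
Theorem~7.2 of~\cite{HLY} and its proof concern the initialization in step~1.
For symmetric input, that paper also gives a cheaper matrix $\hT(I,I,v)$, with
$v_k=\operatorname{trace}\hT(I,I,e_k)$, under a different noise condition. When
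$\Phi=0$ both matrices equal $\Lambda^2$, so Theorem~\ref{thm:main} covers both.
Definition~\ref{def:noise} does not suffice for the cheaper one. For large $d$
it allows $\T=e_1\otimes e_1\otimes e_1$ with
\[
\Phi=-\frac1{d-1}\sum_{j\ge2}
(e_1\otimes e_j\otimes e_j+e_j\otimes e_1\otimes e_j+e_j\otimes e_j\otimes e_1),
\]
since $\eta\le3/(d-1)$, and then $v=0$.
\end{remark}

\subsection{The Length of the Initialization}\label{sec:length}

Theorem~7.2 of~\cite{HLY} writes $J=O(1/\log(\lambda_r/\lambda_{r+1}))$, and
Theorem~5.3 there includes a factor $\log C$, with $C$ depending on the start.
Our $\kappa$ plays the role of $C$, and we impose this count at every index
$p\le r$. If the implied constant may depend on $d$, $\delta_0$ and the
spectrum, Theorem~\ref{thm:main} gives the original statement as written. If it
is meant to be absolute, that statement is false, even without noise.

\begin{proposition}[Failure of Short Initializations]\label{prop:lower}
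Let $\Phi=0$ and $R\ge2$. Let $\mathcal F$ be the event that, for every $K$, the
output $b_1^*$ is farther than $3/4$ from both $b_1$ and $-b_1$.
\begin{enumerate}
\item[(a)] $\Pr(\mathcal F)\ge\frac14(\lambda_2/\lambda_1)^{4J+2}$.
\item[(b)] If $R=d$, $\lambda_d\ge\lambda_1/2$ and $J$ is fixed, then
$\Pr(\mathcal F)\to1$ as $d\to\infty$.
\end{enumerate}
\end{proposition}

Part (a), with $r=2$ and $\lambda=(1+\tau,1,\frac12)$ as $\tau\to0$, shows that
the last gap alone cannot determine $J$. Part (b), with $r=1$ and
$\lambda_1/\lambda_2=\frac32$, shows that $J$ must grow with $d$. The proof is
in Appendix~\ref{app:lower} and is not needed for Theorem~\ref{thm:main}.

\section{Conclusion}

In the bases of the true components, both phases of s-ASI drive a matrix towards
a diagonal one. The matrix phase uses the gaps to put the columns in order and
reach a constant off-diagonal error. The tensor phase needs no gaps and squares
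that error until it meets the noise level. One QR lemma controls both, and gives
the noiseless and noisy guarantees together.

\begin{thebibliography}{99}
\bibitem{AGHKT} A.~Anandkumar, R.~Ge, D.~Hsu, S.~M.~Kakade and M.~Telgarsky.
Tensor decompositions for learning latent variable models. \emph{JMLR} 15, 2014.
\bibitem{AGJ} A.~Anandkumar, R.~Ge and M.~Janzamin. Guaranteed non-orthogonal
tensor decomposition via alternating rank-1 updates. arXiv:1402.5180, 2014.
\bibitem{AY} A.~Auddy and M.~Yuan. On spectral learning for odeco tensors:
perturbation, initialization, and algorithms. arXiv:2509.25126, 2025.
\bibitem{GVL} G.~H.~Golub and C.~F.~Van Loan. \emph{Matrix Computations}, 4th
edition. Johns Hopkins University Press, 2013.
\bibitem{HJ} R.~A.~Horn and C.~R.~Johnson. \emph{Topics in Matrix Analysis}.
Cambridge University Press, 1991.
\bibitem{HINW} N.~Hu, M.~A.~Iwen, D.~Needell and R.~Wang. Convergence of the
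alternating least squares algorithm for CP tensor decompositions.
arXiv:2505.14037, 2025.
\bibitem{HLY} F.~Huang, J.~Li and X.~You. Guaranteed simultaneous asymmetric
tensor decomposition via orthogonalized alternating least squares.
arXiv:1805.10348, 2018.
\bibitem{Sai} A.~K.~Saibaba. Randomized subspace iteration: analysis of
canonical angles and unitarily invariant norms. arXiv:1804.02614, 2018.
\bibitem{SV} V.~Sharan and G.~Valiant. Orthogonalized ALS: a theoretically
principled tensor decomposition algorithm for practical use. arXiv:1703.01804,
2017.
\bibitem{WL} P.-A.~Wang and C.-J.~Lu. Tensor decomposition via simultaneous
power iteration. \emph{ICML}, 2017.
\bibitem{Wedin} P.-\AA.~Wedin. Perturbation bounds in connection with singular
value decomposition. \emph{BIT} 12, 1972.
\bibitem{Zhao} M.~Zhao. Element-wise convergence behavior of subspace iteration.
arXiv:2609.21540, 2026.
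\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\textbf{Appendix: Proofs}}\end{center}

\section{Convergence of the Tensor Iteration}\label{app:asi}

\subsection{Proof of Lemma~\ref{lem:qr}}\label{app:qr}

\begin{proof}
Write $Q=\qf(W)$ and $L_p=L_p(W)$. The first $p$ columns of $W$, and hence those
of $Q$, span the graph $\{(u,L_pu):u\in\R^p\}$. The $p$th column $q$ of $Q$ lies
in this graph and is orthogonal to the preceding one. That is,
\[
q_{>p}=L_p\,q_{\le p},\qquad q_{<p}=-L_{p-1}^\top\,q_{\ge p},
\]
the second equation being empty for $p=1$. Therefore
$1-Q_{pp}^2=\|q_{<p}\|^2+\|q_{>p}\|^2\le2t^2$. All rows and columns of $Q$ have
length at most $1$, so row $p$ and column $p$ of $Q^\circ$ have length at most
$\sqrt2\,t$. The rows below the $r$th form the matrix $L_rQ_r$, whose norm is at
most $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:asi}}\label{app:step}

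\begin{proof}
Let $W$ be the matrix~\eqref{eq:update}. We claim that
\begin{equation}\label{eq:step}
\off(Y),\off(Z)\le s\le\tfrac14
\quad\Longrightarrow\quad
\off(\qf(W))\le2s^2+2\nu .
\end{equation}
Split $Y*Z=D+N$, where $N=Y^\circ*Z^\circ$ and $D\in\R^{d\times r}$ is diagonal
with $|D_{jj}|=|Y_{jj}Z_{jj}|\ge1-s^2$. By Cauchy--Schwarz, for every
$v\in\R^r$,
\begin{equation}\label{eq:schur}
\|Nv\|^2=\sum_i\Big(\sum_jY^\circ_{ij}Z^\circ_{ij}v_j\Big)^2
\le s^2\sum_{i,j}(Z^\circ_{ij})^2v_j^2\le s^4\|v\|^2 .
\end{equation}
The noise term in~\eqref{eq:update} has $r$ columns of length at most $\eta$, so
its norm is at most $\sqrt r\,\eta\le\nu\lambda_p$ for every $p\le r$. The
weights on the first $p$ rows are at least $\lambda_p$, those on the other rows
are at most $\lambda_p$, and $D$ contributes nothing to $W_p'$. Hence
\[
\sigma_{\min}(W_p)\ge\lambda_p(1-2s^2-\nu)\ge\tfrac{13}{16}\lambda_p,
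\qquad
\|W_p'\|\le\lambda_p(s^2+\nu).
\]
Lemma~\ref{lem:qr} with $t=\frac{16}{13}(s^2+\nu)$ gives~\eqref{eq:step},
because $16\sqrt2/13<2$. The same holds in the other two modes.

Since $\nu\le1/16$, we have $s_0\ge1/8$, $s_{k+1}\le s_k\le1/4$, and
\[
2s_k^2+2\nu\le\max\{4s_k^2,4\nu\}
=\max\big\{\tfrac14\,2^{-2^{k+1}},\,64\nu^2,\,4\nu\big\}=s_{k+1}.
\]
If all three errors are at most $s_k$ before a sweep, each update in the sweep
thus receives errors at most $s_k$ and produces an error at most $s_{k+1}$.
Induction on $k$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:init}}\label{app:init}

\begin{proof}
Consider mode $1$; the others are identical. We have $\hT_{(1)}=\Lambda
F^\top+E$, where $F=I\odot I$ has orthonormal columns and $E=\Phi_{(1)}$. For a
unit vector $x$,
\[
\|x^\top E\|^2=\sum_{k=1}^d\|\Phi(x,I,e_k)\|^2\le d\eta^2,
\]
so $\|E\|\le\sqrt d\,\eta\le\Delta/16$. Fix a thin singular value decomposition
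$\hT_{(1)}=U\Sigma V^\top$ with $U\in\R^{d\times d}$ and
$\sigma_1\ge\dots\ge\sigma_d$. Weyl's inequality gives
$|\sigma_j-\lambda_j|\le\sqrt d\,\eta$. In particular, $\sigma_p>0$ and
$\sigma_{p+1}/\sigma_p\le\rho$ for $p\le r$.

\medskip\noindent\emph{The singular vectors are close to the components.}
Put $P=F^\top E^\top U$ and $S=EV$, both of norm at most $\Delta/16$. From
$U\Sigma=\Lambda F^\top V+S$ and $F^\top V\Sigma=\Lambda U+P$ we obtain
\begin{equation}\label{eq:svd}
(\sigma_j^2-\lambda_i^2)\,U_{ij}=\lambda_iP_{ij}+\sigma_jS_{ij}.
\end{equation}
For $j\le r$ and $i\ne j$ we have $|\sigma_j-\lambda_i|\ge\frac{15}{16}\Delta$.
Dividing~\eqref{eq:svd} by $\sigma_j+\lambda_i$ gives
$\frac{15}{16}\Delta\,|U_{ij}|\le\max\{|P_{ij}|,|S_{ij}|\}$. Square this and sum
along a row or a column to get
\[
\off(U_{[r]})\le\sqrt2/15<1/10 .
\]

\noindent\emph{The iterates are close to the singular vectors.}
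By rotation invariance, the Haar start can be written as the Gram--Schmidt
orthonormalization of $UG$, where $G\in\R^{d\times r}$ has independent standard
normal entries. Products of upper triangular matrices are upper triangular, so
after $J$ steps the iterate is $X=UH$ with $H=\qf(\Sigma^{2J}G)$. Almost surely
every $G_p$ is invertible. Let $\ell$ be the maximum of $\|L_p(G)\|$ over
$p\le r$ and the three modes, and set $\kappa=\max\{1,60\sqrt r\,\ell\}$. Then
\[
L_p(\Sigma^{2J}G)=
\operatorname{diag}(\sigma_{p+1},\dots,\sigma_d)^{2J}\;L_p(G)\;
\operatorname{diag}(\sigma_1,\dots,\sigma_p)^{-2J}
\]
has norm at most $\rho^{2J}\ell$. If $\rho^{2J}\kappa\le1$, Lemma~\ref{lem:qr}
yields $\|H^\circ\|_\fro\le\sqrt r\,\off(H)\le\sqrt2/60<1/40$. The matrix
$U(H-H^\circ)$ is $U_{[r]}$ with its columns scaled by numbers in $[-1,1]$.
Hence
\[
\off(X)\le\off(U_{[r]})+\|UH^\circ\|_\fro\le\tfrac1{10}+\tfrac1{40}=\tfrac18 .
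\]

\noindent\emph{The size of $\kappa$.}
Each entry of $L_p(G)$ is a standard Cauchy variable. Indeed, it is the
coefficient of a row $g$ of $G_p$ when a row $g'$ of $G_p'$ is expanded in the
rows of $G_p$. It therefore equals $\langle g',w\rangle/\langle g,w\rangle$,
where $w\in\R^p$ is a unit vector orthogonal to the other $p-1$ rows of $G_p$.
Given those rows, this is a ratio of independent standard normals. Its modulus
exceeds $t$ with probability at most $2/(\pi t)$.

Over all $p$ and all three modes there are at most
$3\sum_{p\le d}p(d-p)<d^3/2$ entries. With probability at least
$1-3\delta/\pi>1-\delta$, none exceeds $d^3/(3\delta)$ in modulus. Each $L_p(G)$
has at most $d^2/4$ entries, so in that event $\ell\le d^4/(6\delta)$ and
$\kappa\le10d^5/\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The third term of Definition~\ref{def:noise} gives
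$16\sqrt d\,\eta\le\lambda_p-\lambda_{p+1}$ for all $p\le R$. In particular
$\sqrt d\,\eta\le\Delta/16$, and $\nu\le1/16$ because $r\le d$ and
$\lambda_r\ge\Delta$.

We check that $\rho^2\le e^{-\gamma}$. For $p=R$, the ratio in the definition of
$\rho$ is at most $1/15$. For $p<R$, put $x=\lambda_{p+1}/\lambda_p$ and
$u=(1-x)/8$. The noise bounds at $p$ and at $R$ give
$16\sqrt d\,\eta\le\lambda_p\min\{1-x,x\}\le2\lambda_px(1-x)$, that is,
$\sqrt d\,\eta\le u\lambda_{p+1}$. The ratio is then at most
$x\frac{1+u}{1-u}\le xe^{4u}=xe^{(1-x)/2}\le\sqrt x$, as required.

By Theorem~\ref{thm:init}, step~1 therefore returns aligned matrices whenever
$J\ge\gamma^{-1}\log\kappa$, and the stated $J$ satisfies this with probability
greater than $1-\delta$. By Theorem~\ref{thm:asi}, the final $X,Y,Z$ have
off-diagonal error at most $s=s_K$. Flip signs so that their diagonal entries
are positive. Then $\|a_i-a_i^*\|^2=2(1-X_{ii})\le2(1-X_{ii}^2)\le2s^2$, so
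\begin{equation}\label{eq:final}
\|a_i-a_i^*\|\le\sqrt2\,s\le\max\big\{2^{-2^K},\,4\sqrt2\,\nu\big\},
\end{equation}
and likewise for $b_i^*$ and $c_i^*$. The first term of
Definition~\ref{def:noise} gives $\nu\le\sqrt2\,\epsilon/8$. Together with the
choice of $K$, this makes the right side of~\eqref{eq:final} at most $\epsilon$.

Finally, $\lambda_i^*$ is within $\eta$ of $\sum_j\lambda_jX_{ji}Y_{ji}Z_{ji}$.
The term $j=i$ lies between $\lambda_i(1-s^2)^{3/2}$ and $\lambda_i$, and the
other terms sum to at most $\lambda_1s^3$ in modulus. Thus
$|\lambda_i-\lambda_i^*|\le\frac32\lambda_is^2+\lambda_1s^3+\eta
\le2\lambda_1s^2+\eta\le\lambda_1\epsilon^2+\eta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
QR only normalizes the first column, so the first columns $x,y,z$ of $X,Y,Z$
evolve on their own. Almost surely their first $R$ coordinates never vanish. Fix
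$2\le j\le R$ and put $\mu(x)=\lambda_1|x_1|/(\lambda_j|x_j|)$. An update makes
$x$ proportional to $\Lambda(y*z)$, so $\mu(x)=\mu(y)\mu(z)$, and similarly in
the other modes. If $\mu(y),\mu(z)\le1$ after step~1, this therefore persists
through all sweeps. It forces $|y_1|\le|y_j|$, hence $|y_1|\le1/\sqrt2$ and
$\|y\pm e_1\|^2\ge2-\sqrt2>9/16$.

After step~1, $y$ and $z$ are proportional to $\Lambda^{2J}g$ and
$\Lambda^{2J}h$ for independent standard normal vectors $g,h$. With
$\theta_j=(\lambda_j/\lambda_1)^{2J+1}$, it follows that $\mathcal F$ contains
each of the events
\[
\mathcal F_j=\{\,|g_1|\le\theta_j|g_j|\ \text{ and }\ |h_1|\le\theta_j|h_j|\,\}.
\]
For (a), $\Pr(\mathcal F_2)=(\frac2\pi\arctan\theta_2)^2\ge\theta_2^2/4$. For
(b), we have $\theta_j\ge2^{-2J-1}$ for all $j$. Given $g_1$ and $h_1$, the
events $\mathcal F_2,\dots,\mathcal F_d$ are independent, and their
probabilities have a positive lower bound that does not depend on $d$. The
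conditional probability that none occurs tends to $0$, and dominated convergence
gives the claim.
\end{proof}

\end{document}
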